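# The Worst-Case Communication Rate for Near-Optimal Consensus of Constrained Integrator Agents Starting at Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds per sampling period a constrained multiagent system needs in order to come within a factor $1+\varepsilon$ of its centralized infinite-horizon consensus cost. The agents are heterogeneous integrator chains of bounded order that start at rest. They have convex position constraints and symmetric convex constraints on derivatives and inputs. The cost is quadratic, and a local parameter $\nu\ge1$ measures the weight on neighbor disagreement relative to the weight on velocity. We construct a distributed predictive controller for which $\nu e^{O(1/\varepsilon)}$ rounds per period suffice, with one position-sized vector broadcast per agent and round. This rate does not otherwise depend on the graph, the constraints, or the initial positions. The controller tolerates interval uncertainty in the input gains, at an explicit additional cost. Conversely, we prove that $\nu e^{\Omega(1/\varepsilon)}$ rounds are necessary in the worst case as $\varepsilon\to0$. The lower bound covers every controller, including event-triggered ones with unlimited message sizes. It already holds for first-order agents in $\mathbb R^9$ with box input constraints and a single polytopic position constraint.

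## I. Introduction

Optimal consensus asks a network of agents to reach agreement while keeping the accumulated disagreement and control effort small. Even for unconstrained single integrators, the optimal feedback generally requires all-to-all information [3], which has led to suboptimal distributed designs [4]. When states and inputs are constrained, the usual approach is distributed model predictive control (MPC).

Jia, Bai, Shi, and Shi [1] recently combined robust MPC, identification from noisy data, and an event-triggered alternating direction method of multipliers (ADMM). They prove that the solver converges, and that constrained first- and second-order agents with unknown gains achieve practical consensus. Their closed-loop analysis uses the exact optimizer at every update, whereas only finitely many messages fit into a sampling period. The same gap is noted in [2, Remark 6]. Moreover, the accumulated neighbor disagreement and control effort, by which [1] compares controllers numerically, is not bounded in terms of its optimal value.

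Two lines of work address limited communication. The first concerns early termination of the solver. Near-centralized consensus performance after a few tens of ADMM iterations was observed in [5]. A stopping condition that certifies performance is given in [6], and stability with finitely many iterations is proved in [7], [8]. The resulting iteration requirements depend on the problem instance.

The second line concerns locality. For unconstrained linear-quadratic control, the loss decays exponentially with the communication radius under uniform stabilizability, detectability, and a graph growth condition [9]. Constraints are left open there [9, Remark 3.11]. Related bounds hold in online optimization with strongly convex node costs [10]. Consensus costs are neither detectable nor strongly convex, since they vanish on the whole agreement subspace.

Two questions therefore arise for constrained agents: *can a fixed number of rounds per period give nearly optimal consensus on networks of every size*, and *how must this number grow with the required accuracy?* We answer both for integrator chains that start at rest, have symmetric derivative and input constraints, and pay a positive price for velocity.

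1. We give a predictive controller that satisfies all constraints and is $(1+\varepsilon)$-optimal with $\nu e^{O(1/\varepsilon)}$ vector broadcasts per agent and period (Theorem 1). It needs no terminal set, constraint qualification, or knowledge of the network size.

2. When the input gains are known only up to intervals, a local feedback law preserves constraint satisfaction and a multiplicative cost bound (Theorem 2). The disagreement tends to zero whenever the optimal cost is finite.

3. We prove that the exponential dependence on $1/\varepsilon$ is unavoidable in the worst case (Theorem 3). Hence no solver or triggering rule can make the relative closed-loop loss decay polynomially in the number of rounds, uniformly over this class. If either symmetry or the initial rest condition is dropped, no fixed rate gives even a bounded cost ratio (Proposition 1).

Several ingredients are borrowed. Averaging overlapping finite-horizon plans goes back to averaging fixed horizon control [11]. Our weights form a slowly varying partition of unity, as in the localization of Schrödinger operators [12], and their error is controlled by Hardy's inequality [13]. The plans are computed by the accelerated proximal gradient method FISTA [14]. Finite propagation speed as a constraint on controllers is studied in [15].

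**Notation.** For a sequence $y$, let $\Delta y(t)=y(t)-y(t-1)$. A set $\mathbb V$ is symmetric if $\mathbb V=-\mathbb V$. The norm $\|\cdot\|$ is Euclidean. The letters $C$ and $c$ denote positive constants that may change between occurrences. In upper bounds on the communication rate they depend only on the maximal agent order $r$. In lower bounds they are absolute.

## II. Preliminaries and Problem Formulation

### A. System Model and Performance Index

Agent $i\in\{1,\dots,N\}$ has order $1\le r_i\le r$, states $x_{i0},\dots,x_{i,r_i-1}\in\mathbb R^n$, and dynamics

$$
x_{i,j-1}(t+1)=x_{i,j-1}(t)+x_{ij}(t),\quad 1\le j\le r_i,\qquad x_{ir_i}\triangleq\kappa_iu_i, \tag{1}
$$

where $\kappa_i>0$. The sampling interval is absorbed by rescaling the states. The position is $p_i\triangleq x_{i0}$, and the constraints are

$$
p_i(t)\in\mathbb X_i,\qquad x_{ij}(t)\in\mathbb V_{ij}\ \ (1\le j<r_i),\qquad u_i(t)\in\mathbb U_i. \tag{2}
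$$

We put $\mathbb V_{ir_i}\triangleq\kappa_i\mathbb U_i$.

**Assumption 1.** The sets in (2) are nonempty, closed, and convex, and $\mathbb V_{ij}$ and $\mathbb U_i$ are symmetric. Each agent starts at rest: $p_i(0)=p_i^0\in\mathbb X_i$ and $x_{ij}(0)=0$ for $1\le j<r_i$.

The agents communicate over a connected undirected graph with edge set $\mathscr E$, neighbor sets $\mathcal N_i$, and edge weights $a_{ii'}>0$. The performance index is

$$
J=\sum_{t=0}^\infty\Big[\Phi(p(t))+\sum_{i=1}^N\sum_{j=1}^{r_i}\alpha_{ij}\|x_{ij}(t)\|^2\Big],\qquad
\Phi(p)=\sum_{\{i,i'\}\in\mathscr E}a_{ii'}\|p_i-p_{i'}\|^2. \tag{3}
$$

Here $\alpha_{ij}\ge0$ and $\alpha_{ir_i}=\rho_i/\kappa_i^2$, so the last term for agent $i$ is the control effort $\rho_i\|u_i\|^2$. Let $J^\star$ be the infimum of $J$ subject to (1)–(2), with no restriction on information.

**Assumption 2.** For every $i$, we have $\alpha_{i1}>0$ and $\sum_{i'\in\mathcal N_i}a_{ii'}\le2\nu^2\alpha_{i1}$, where $\nu\ge1$ is known to all agents.

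*Remark 1.* The index (3) is the infinite-horizon form of the running cost used for evaluation in [1], together with a velocity penalty such as the one in its stage cost. Assumption 2 can be checked locally. The value $J^\star$ is finite, for example, if the $\mathbb X_i$ have a common point and all $\mathbb V_{ij}$ are neighborhoods of the origin. Each agent can then move slowly along a segment to that point.

### B. Trajectory Formulation

Extend trajectories by $p(t)=p^0$ for $t<0$. For $r_i<j\le r$, set $\mathbb V_{ij}=\mathbb R^n$ and $\alpha_{ij}=0$. Given $\lambda\in(0,1]$, call $p$ *$\lambda$-admissible* if, for all $i$, $t$, and $1\le j\le r$,

$$
p_i(t)=p_i^0\ \text{ when } t<r_i,\qquad p_i(t)\in\mathbb X_i,\qquad \Delta^jp_i(t)\in\lambda\mathbb V_{ij}. \tag{4}
$$

Since $x_{ij}(t)=\Delta^jp_i(t+j)$, the $1$-admissible sequences are exactly the feasible position trajectories. Define the seminorms $\|v\|_{(j)}^2=\sum_i\alpha_{ij}\|v_i\|^2$. Then

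$$
J(p)=\sum_{t\ge0}\ell_t(p),\qquad \ell_t(p)=\Phi(p(t))+\sum_{j=1}^r\|\Delta^jp(t)\|_{(j)}^2,
$$

and Assumption 2 gives

$$
\Phi(v)\le4\nu^2\|v\|_{(1)}^2. \tag{5}
$$

### C. Communication Model

In a *$k$-round controller*, each agent measures only its own state. In every period, the agents perform $k$ synchronous rounds of communication with their neighbors and then apply their inputs. The initial positions are not shared beforehand. Consequently,

$$
p_i(t)\text{ depends only on initial states within graph distance }kt\text{ of }i. \tag{6}
$$

Property (6) also holds for event-triggered schemes, because silence carries information only one hop per round. Local computation is not counted.

**Problem 1.** Determine the least $k=k^\star(\varepsilon,\nu,r)$ such that every system satisfying Assumptions 1 and 2 has a $k$-round controller that respects (2) and achieves $J\le(1+\varepsilon)J^\star$ for all initial positions.

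Our upper bound uses one vector in $\mathbb R^n$ per broadcast and only local model data. Our lower bound allows arbitrary messages and full knowledge of the graph, models, and constraints.

## III. Distributed Algorithm with a Fixed Communication Rate

In this section the gains $\kappa_i$ are known. The agents compute plans over overlapping windows of geometrically increasing length. Each plan is computed while earlier plans are being executed, and control passes slowly from one plan to the next.

### A. Algorithm Design

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $M\ge\max\{3,r\}$ be an integer. For $t\ge1$, define

$$
\theta_0(t)=\chi(\log_Mt),\qquad \theta_m(t)=\chi(\log_Mt-m)-\chi(\log_Mt-m+1),\quad m\ge1.
$$

For $t<1$, set $\theta_0=1$ and $\theta_m=0$ for $m\ge1$. These weights are nonnegative and sum to one. For $m\ge1$, the weight $\theta_m$ vanishes outside $(M^{m-1},M^{m+1})$.

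Lemma 1 in Appendix A provides a constant $C_0=C_0(r)\ge1$ such that

$$
\sum_{l=1}^j\binom jl t^l\sum_{m\ge0}|\Delta^l\theta_m(t)|\le\eta\triangleq\frac{C_0}{\log M},\qquad t\ge1,\ \ 1\le j\le r. \tag{7}
$$

Take $M$ large enough that $\eta\le1$, and set

$$
\lambda=\frac1{1+\eta},\qquad T_m=2M^{m+1},\qquad h_m=\Big\lceil\frac{M^{m-1}}{2r+4}\Big\rceil,\qquad w_m(t)=\frac1{\max\{t,M^{m-1}\}}.
$$

To keep messages short, plans are restricted to discrete splines. Define the moving average and the sample-and-hold operator by

$$
(B_my)(t)=\frac1{h_m}\sum_{s=0}^{h_m-1}y(t-s),\qquad (Q_my)(t)=y\big(h_m\lfloor t/h_m\rfloor\big).
$$

Let $\mathcal S_{mi}$ be the affine space of sequences $B_m^rQ_mv$ on $t\le T_m$, where $v(t)=p_i^0$ for $t\le0$. Each such sequence is specified by at most

$$
P=(4r+8)M^2+1
$$

vectors in $\mathbb R^n$, for every $m$. Let $\mathcal Y_{mi}\subseteq\mathcal S_{mi}$ consist of the sequences that satisfy (4) for $t\le T_m$. This set is closed and convex, and it contains the constant sequence $p_i^0$.

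**Problem 2 (window $m$).** Minimize, over $y\in\prod_i\mathcal Y_{mi}$, the function

$$
F_m(y)=\sum_{t=0}^{T_m}\theta_m(t)\ell_t(y)+\eta H_m(y),
$$

where

$$
H_m(y)=\sum_{t=1}^{T_m}\sum_{j=1}^r\sum_{l=1}^jw_m(t)^{2l}\big\|\Delta^{j-l}(y-p^0)(t)\big\|_{(j)}^2.
$$

The term $H_m$ pays for the transitions between plans. Only $\Phi$ couples the agents, so we can write

$$
F_m(y)=\sum_t\theta_m(t)\Phi(y(t))+\sum_iF_{mi}(y_i),
$$

with $F_{mi}$ a convex quadratic known to agent $i$.

**Algorithm 1 (agent $i$).**

*Planning.* Process the windows $m=0,1,2,\dots$ in order, using the $k$ rounds of every period.

1. Initialize $y_i^0=z_i^0\equiv p_i^0$ and $s_0=1$. Let $K_m=\lceil4\nu T_m/\eta\rceil$.

2. For $q=0,\dots,K_m-1$, broadcast $z_i^q\in\mathcal S_{mi}$ in $P$ rounds and compute

$$
\begin{aligned}
g_i^q(t)&=2\theta_m(t)\sum_{i'\in\mathcal N_i}a_{ii'}\big(z_i^q(t)-z_{i'}^q(t)\big),\\
y_i^{q+1}&=\arg\min_{y_i\in\mathcal Y_{mi}}\Big\{F_{mi}(y_i)+\sum_{t=1}^{T_m}\big[\langle g_i^q(t),y_i(t)\rangle+4\nu^2\alpha_{i1}\|y_i(t)-z_i^q(t)\|^2\big]\Big\},\\
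s_{q+1}&=\tfrac12\Big(1+\sqrt{1+4s_q^2}\Big),\qquad z_i^{q+1}=y_i^{q+1}+\frac{s_q-1}{s_{q+1}}\big(y_i^{q+1}-y_i^q\big).
\end{aligned}
$$

3. Store the plan $y_i^{[m]}=y_i^{K_m}$.

*Execution.* In period $t$, apply $u_i(t)=\Delta^{r_i}\hat p_i(t+r_i)/\kappa_i$, where

$$
\hat p_i(t)=\sum_{m\ge0}\theta_m(t)\,y_i^{[m]}(t). \tag{8}
$$

### B. Performance Analysis

**Theorem 1.** *There is a constant $C_r$, depending only on $r$, with the following property. Suppose that Assumptions 1 and 2 hold, $0<\varepsilon\le1$, and*

$$
k\ge\nu e^{C_r/\varepsilon}.
$$

*For a choice of $M$ depending only on $r$ and $\varepsilon$, every plan in Algorithm 1 is complete before it is needed. The resulting trajectory satisfies (2) at all times, and*

$$
J\le(1+\varepsilon)J^\star.
$$

*Proof.* See Appendix A. ∎

*Remark 2.* Every plan starts from $p^0$, so Algorithm 1 is not a receding-horizon scheme in the usual sense. Like the nominal trajectory in [1], the sequence $\hat p$ is never reset to a measured state. Measurements enter through the feedback law of the next section.

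## IV. Closed-Loop Analysis under Identification Errors

Suppose that offline identification, for instance by the procedure of [1], yields intervals

$$
0<\underline\kappa_i\le\kappa_i\le\overline\kappa_i\le(1+\delta)\underline\kappa_i. \tag{9}
$$

The agents run the planning part of Algorithm 1 with $\underline\kappa_i$ in place of $\kappa_i$, and apply

$$
u_i(t)=\frac{\Delta^{r_i-1}\hat p_i(t+r_i)-x_{i,r_i-1}(t)}{\overline\kappa_i}. \tag{10}
$$

Under this law, the actual trajectory of each agent is a convex combination of delayed copies of its nominal trajectory. The position constraints therefore need no tightening.

**Theorem 2.** *Under the conditions of Theorem 1, and for all constant gains satisfying (9), the closed loop (1), (10) satisfies (2) and*

$$
J\le(1+\varepsilon)(1+\delta)(1+2\nu\delta)^2J^\star.
$$

*Here $J^\star$ is the optimal cost for the true gains. If $J^\star<\infty$, then $p_i(t)-p_{i'}(t)\to0$ for all $i,i'$.*

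*Proof.* See Appendix B. ∎

*Remark 3.* The second-order agents of [1] use a zero-order hold. After scaling, their dynamics are $p^+=p+v+\kappa u/2$ and $v^+=v+\kappa u$. For a network of such agents starting at rest, Theorems 1 and 2 hold with $J^\star+\Phi(p^0)$ in place of $J^\star$.

To see this, let $y$ be a feasible position trajectory of (1). The same inputs give the held model the same velocities and the positions $(y(t)+y(t+1))/2$, which are feasible and cost no more. Conversely, if $p$ is feasible for the held model, then $y(t)=p(t-1)$ is feasible for (1), because its velocities and inputs are averages of consecutive ones. Its cost exceeds that of $p$ by at most $\Phi(p^0)$.

## V. Lower Bounds on the Communication Rate

### A. Necessity of an Exponential Rate

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every integer $k\ge1$ and every $\nu\ge1$, there is a path network of first-order agents in $\mathbb R^9$, satisfying Assumptions 1 and 2, together with two initial conditions. Every $k$-round controller that respects (2) has, for at least one of these initial conditions,*

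$$
J\ge\Big(1+\frac{c}{\log(2+k/\nu)}\Big)J^\star,\qquad 0<J^\star<\infty.
$$

*All gains equal one and all input sets are boxes. One agent has a polytopic position constraint, and the others have none. The bound also holds for the expected cost of randomized controllers.*

*Proof.* See Appendix C. ∎

In the construction, one agent must immediately start moving at full speed along one of two routes. Distant agents determine which route is better, but their influence becomes significant only after a time of order $k/\nu$. The constraints make a change of route cost a constant amount at every intermediate time scale. There are about $\log(k/\nu)$ dyadic time scales, and each contributes a constant to $J^\star$.

Theorems 1 and 3 together answer Problem 1.

**Corollary 1.** *There are absolute constants $c,\varepsilon_0>0$ and a constant $C_r$ such that, for all $\nu\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

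$$
\nu e^{c/\varepsilon}\le k^\star(\varepsilon,\nu,r)\le\nu e^{C_r/\varepsilon}.
$$

### B. Role of Symmetry and Initial Rest

**Proposition 1.** *Let $\nu=1$, and weaken Assumption 1 in one of two ways:*

*(a) allow first-order agents to have asymmetric input intervals containing the origin in their interior, or*

*(b) allow second-order agents to have nonzero initial velocities.*

*In either case, for every $k$ and $\Gamma>0$, there is a path network with two initial conditions such that every $k$-round controller respecting (2) has $J>\Gamma J^\star$ for one of them.*

*Proof.* See Appendix D. ∎

## VI. Conclusion

For integrator chains satisfying Assumptions 1 and 2, the worst-case number of rounds per period needed for $(1+\varepsilon)$-optimal consensus is $\nu e^{\Theta(1/\varepsilon)}$. It does not grow with the network, but no controller can make it polynomial in the accuracy. The upper bound extends to gains known up to intervals, with an explicit additional factor.

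The constants have not been optimized, and we make no claim about numerical efficiency. The lower bound uses a specially designed polytope and does not say that typical constraints are equally hard. General linear dynamics and persistent disturbances are not covered.

## Appendix A – Proof of Theorem 1

We begin with five lemmas.

**Lemma 1.** *Inequality (7) holds for some $C_0=C_0(r)$. Moreover, for $1\le l\le r$, we have $\Delta^l\theta_m(t)=0$ unless $M^{m-1}<t\le T_m$.*

*Proof.* View $\theta_m$ as a smooth function of a real variable $x$. Its derivatives vanish for $x\le1$. For $x>1$, at most two of the $\theta_m$ have a nonzero $l$th derivative, and the chain rule bounds each by $C/(x^l\log M)$.

The difference $\Delta^l\theta_m(t)$ is an average of $\theta_m^{(l)}$ over $[t-l,t]$, with a kernel independent of $m$. Points $x\ge1$ of this interval satisfy $x\ge t/(r+1)$, which gives (7). The support statement follows from $M^{m+1}+r\le T_m$. ∎

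**Lemma 2** ([14, Theorem 10.34]). *On a Euclidean space, let $f$ be convex with $L$-Lipschitz gradient and let $g$ be proper, closed, and convex. If $y^\star$ minimizes $F=f+g$, then FISTA with step $1/L$ satisfies*

$$
F(y^K)-F(y^\star)\le\frac{2L\|y^0-y^\star\|^2}{(K+1)^2},\qquad K\ge1.
$$

**Lemma 3.** *If $e(t)=0$ for $t\le0$, then for any seminorm and any $l\ge1$,*

$$
\sum_{t\ge1}t^{-2l}\|e(t)\|^2\le4^l\sum_{t\ge1}\|\Delta^le(t)\|^2.
$$

*Proof.* Hardy's inequality [13, Theorem 326] states that $\sum_{t\ge1}(t^{-1}\sum_{s=1}^tb_s)^2\le4\sum_{s\ge1}b_s^2$ for $b_s\ge0$. Apply it to

$$
t^{-l}\|e(t)\|\le t^{-1}\sum_{s=1}^ts^{-(l-1)}\|\Delta e(s)\|,
$$

and use induction on $l$. ∎

**Lemma 4.** *For every $1$-admissible $p$ and $\lambda\in(0,1]$, there is a $\lambda$-admissible $\tilde p$ such that*

$$
\sum_{t\ge0}\Phi(\tilde p(t))\le\frac1\lambda\sum_{t\ge0}\Phi(p(t)),\qquad
\sum_{t\ge0}\|\Delta^j\tilde p_i(t)\|^2\le\lambda\sum_{t\ge0}\|\Delta^jp_i(t)\|^2\quad(1\le j\le r_i).
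$$

*Proof.* We take the Euler means of $p$. Let $S_t$ count the successes in $t$ independent trials with success probability $\lambda$, and put $\tilde p(t)=\mathbb E\,p(S_t)$ for $t\ge0$. For any sequence $f$,

$$
\mathbb Ef(S_{t+1})-\mathbb Ef(S_t)=\lambda\,\mathbb E[f(S_t+1)-f(S_t)].
$$

Hence the states associated with $\tilde p$ are $\tilde x_{ij}(t)=\lambda^j\,\mathbb E\,x_{ij}(S_t)$. Convexity, $0\in\mathbb V_{ij}$, and $S_t\le t$ give (4). Both bounds follow from Jensen's inequality and the identity $\sum_{t\ge0}\Pr(S_t=s)=1/\lambda$. ∎

**Lemma 5.** *For every $\lambda$-admissible $\tilde p$, the optimal values $F_m^\star$ of Problem 2 satisfy*

$$
\sum_{m\ge0}F_m^\star\le(1+C\eta)J(\tilde p).
$$

*Proof.* Fix $m$, omit it from $B_m,Q_m,h_m$, and set $\bar y^m=B^rQB\tilde p$. We have $(\Delta By)(t)=(y(t)-y(t-h))/h$, so $\Delta B$ commutes with $Q$. Therefore

$$
\Delta^j\bar y^m=B^{r-j}(QB)B^j\,\Delta^j\tilde p,\qquad 0\le j\le r. \tag{11}
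$$

The kernels of $B$ and $QB$ on $\mathbb Z\times\mathbb Z$ are nonnegative, with all row and column sums equal to one. The same is then true of the kernel in (11). Its $(t,s)$ entry vanishes unless

$$
0\le t-s\le(r+2)(h-1)\le M^{m-1}/2.
$$

Thus $\bar y^m$ and its differences are causal averages of $\tilde p$ and its differences. In particular, $\bar y^m$ is feasible for Problem 2.

For $m\le1$, we have $h=1$ and $\bar y^m=\tilde p$, and we put $\bar\theta_m=\theta_m$. For $m\ge2$, put

$$
\bar\theta_m(s)=\max\{\theta_m(t):t\in\mathbb Z,\ 0\le t-s\le M^{m-1}/2\}.
$$

Lemma 1 gives $|\Delta\theta_m|\le\eta/M^{m-1}$, so $\bar\theta_m\le\theta_m+\eta/2$. For $m\ge2$, the function $\bar\theta_m$ vanishes unless $M^{m-1}/2<s<M^{m+1}$, and each $s$ lies in at most three such intervals. Jensen's inequality and the column sums now yield

$$
\sum_m\sum_{t\ge0}\theta_m(t)\ell_t(\bar y^m)\le\sum_{s\ge0}\sum_m\bar\theta_m(s)\ell_s(\tilde p)\le(1+2\eta)J(\tilde p). \tag{12}
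$$

Since $w_m$ is nonincreasing and the kernels are causal, the same argument gives $H_m(\bar y^m)\le H_m(\tilde p)$. For $s\ge1$, at most four indices satisfy $M^{m-1}\le s\le T_m$, and the indices with $M^{m-1}>s$ contribute a geometric series. Hence

$$
\sum_{m:\,T_m\ge s}w_m(s)^{2l}\le6s^{-2l}.
$$

Applying Lemma 3 to $\Delta^{j-l}(\tilde p-p^0)$ with the seminorm $\|\cdot\|_{(j)}$ gives $\sum_mH_m(\bar y^m)\le8\cdot4^rJ(\tilde p)$. Together with (12), this proves the lemma. ∎

We now prove the theorem.

*Step 1: Accuracy of the plans.* On deviations $e=y-p^0$, use the squared norm $\sum_{t=1}^{T_m}\|e(t)\|_{(1)}^2$. By (5), the coupling term of $F_m$ has an $8\nu^2$-Lipschitz gradient in this norm. The planning iteration is exactly FISTA for this term plus the local terms and constraints.

The summand $j=l=1$ of $H_m$ and the bound $w_m\ge1/T_m$ give

$$
\sum_{t=1}^{T_m}\|y(t)-p^0\|_{(1)}^2\le T_m^2F_m(y)/\eta.
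$$

So a minimizer exists, and Lemma 2 implies

$$
F_m(y^{[m]})\le\Big(1+\frac{16\nu^2T_m^2}{\eta K_m^2}\Big)F_m^\star\le(1+\eta)F_m^\star. \tag{13}
$$

*Step 2: Constraint satisfaction.* The first two conditions in (4) pass to the convex combination (8). Write $e^m=y^{[m]}-p^0$. The discrete Leibniz rule gives

$$
\Delta^j\hat p(t)=\sum_m\theta_m(t)\Delta^jy^{[m]}(t)+\xi^j(t),\qquad
\xi^j(t)=\sum_m\sum_{l=1}^j\binom jl\Delta^l\theta_m(t)\,\Delta^{j-l}e^m(t-l). \tag{14}
$$

The remainder $\xi^j(t)$ vanishes for $t\le0$. For $t\ge1$, Lemma 1 shows that it is a linear combination of the vectors

$$
t^{-l}\Delta^{j-l}e^m(t-l),\qquad 1\le l\le j,\quad M^{m-1}<t\le T_m, \tag{15}
$$

with coefficients whose absolute values sum to at most $\eta$.

The vector $\Delta^{j-l}e_i^m(t-l)$ is an $l$-fold partial sum of $\Delta^je_i^m$ with at most $t^l$ terms. The $i$th block of (15) therefore lies in $\lambda\mathbb V_{ij}$. By symmetry, $\xi_i^j(t)\in\eta\lambda\mathbb V_{ij}$. Hence

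$$
\Delta^j\hat p_i(t)\in(1+\eta)\lambda\mathbb V_{ij}=\mathbb V_{ij},
$$

and $\hat p$ is $1$-admissible.

*Step 3: Cost.* The quantity $\|\xi^j(t)\|_{(j)}^2$ is at most $\eta^2$ times the sum of the squared seminorms of the vectors (15). Every nonzero vector in (15) has $t-l\ge1$ and $1/t=w_m(t)\le w_m(t-l)$. Thus

$$
\sum_{t,j}\|\xi^j(t)\|_{(j)}^2\le\eta^2\sum_mH_m(y^{[m]}).
$$

Apply $\|a+b\|^2\le(1+\eta)\|a\|^2+(1+1/\eta)\|b\|^2$ to (14), and use convexity in each term of $\ell_t$. This gives

$$
J(\hat p)\le(1+\eta)\sum_mF_m(y^{[m]}).
$$

Let $p$ be any $1$-admissible sequence. By (13) and Lemmas 4 and 5,

$$
J(\hat p)\le(1+\eta)^3(1+C\eta)J(p).
$$

Taking the infimum over $p$ yields $J(\hat p)\le(1+C/\log M)J^\star$.

*Step 4: Deadlines.* Plans $0,\dots,m$ require

$$
P\sum_{m'=0}^mK_{m'}\le C\nu M^{m+4}
$$

rounds in total, where we used $1/\eta\le M$. The input in period $t$ uses $\hat p$ only up to time $t+r$. It can therefore involve plan $m$ only if $t+r>M^{m-1}$. By then, $k(t+1)\ge kM^{m-1}/r$ rounds have taken place. All deadlines are met if $k\ge C\nu M^5$.

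Choose $M=\lceil e^{C/\varepsilon}\rceil$ with $C$ large enough for Step 3, and then choose $C_r$ large enough for Step 4. The applied inputs generate $p=\hat p$, which completes the proof. ∎

## Appendix B – Proof of Theorem 2

Let $\hat J$ and $\hat J^\star$ denote the cost and optimal value of the nominal system with gains $\underline\kappa_i$. Its weights lie between $\alpha_{ij}$ and $(1+\delta)^2\alpha_{ij}$, so Assumption 2 remains valid. Its derivative sets lie between $\mathbb V_{ij}/(1+\delta)$ and $\mathbb V_{ij}$. Lemma 4 with $\lambda=1/(1+\delta)$ gives $\hat J^\star\le(1+\delta)J^\star$. By Theorem 1, $\hat p$ is $1$-admissible for the true system, and

$$
J(\hat p)\le\hat J(\hat p)\le(1+\varepsilon)(1+\delta)J^\star. \tag{16}
$$

The law (10) uses $\hat p$ only up to time $t+r$, so the deadlines are unchanged.

Put $\mu_i=1-\kappa_i/\overline\kappa_i\in[0,1)$. The sequence

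$$
p_i(t)-\mu_ip_i(t-1)-(1-\mu_i)\hat p_i(t)
$$

vanishes for $t<r_i$. By (1) and (10), its difference of order $r_i-1$ vanishes for $t\ge r_i$. It is therefore identically zero, which gives

$$
p_i(t)=(1-\mu_i)\sum_{s\ge0}\mu_i^s\,\hat p_i(t-s),\qquad
\hat p_i(t)-p_i(t)=\frac{\mu_i}{1-\mu_i}\Delta p_i(t). \tag{17}
$$

The first identity shows that $p$ is $1$-admissible. It also shows that $\sum_t\|\Delta^jp_i(t)\|^2\le\sum_t\|\Delta^j\hat p_i(t)\|^2$ for $j\ge1$.

Since $\mu_i/(1-\mu_i)\le\delta$, the second identity and (5) imply

$$
\Big(\sum_{t\ge0}\Phi(p(t))\Big)^{1/2}\le\Big(\sum_{t\ge0}\Phi(\hat p(t))\Big)^{1/2}+2\nu\delta\,J(\hat p)^{1/2}.
$$

Hence $J(p)\le(1+2\nu\delta)^2J(\hat p)$, and (16) gives the stated bound. If $J^\star<\infty$, then $\Phi(p(t))\to0$, and connectivity gives consensus. ∎

## Appendix C – Proof of Theorem 3

We may assume $k\ge\nu$. Otherwise, replace $k$ by $\lceil\nu\rceil$, which enlarges the class of controllers and changes only the constant $c$.

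*Step 1: Construction.* Let $R$ be a positive multiple of $4$, let $w\ge4$ be an integer, and let $\zeta>0$. They are fixed in Step 5, and no constant $C$ below depends on them. Set

$$
S=(2^w-1)R,\qquad d=3kR,\qquad \Omega=\sqrt{2d/S},\qquad \beta(s)=(R+s)^{-1/2}-(R+S)^{-1/2}.
$$

Call $[2^jR,2^{j+1}R]$ *stage $j$*. For $l\in\{0,1,2\}$, let $G_l(s)$ be the length of the part of $[R,R+|s|]$ covered by the stages $j\equiv l\pmod 3$. Let $\mathbf 1_+$ and $\mathbf 1_-$ be the indicators of $s\ge0$ and $s<0$. The six functions

$$
f_l^\pm(s)=|s|-G_l(s)\mathbf 1_\pm(s)
$$

are $1$-Lipschitz. Define

$$
\varphi(s)=\big(\beta(|s|),\ \Omega s/S,\ \zeta|s|,\ \zeta f_0^+(s),\dots,\zeta f_2^-(s)\big)\in\mathbb R^9.
$$

The network is a path of first-order agents $0,\dots,2d$, with unit edge weights, $\kappa_i=1$, and $\rho_i=\nu^{-2}$. Assumption 2 holds. Only agent $0$ has a position constraint, namely

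$$
\mathbb X_0=\operatorname{conv}\{\varphi(s):s\in\mathbb Z,\ |s|\le S\}.
$$

The input boxes have half-width $\zeta$ in the last seven coordinates of agent $0$, the first coordinate of agent $1$, and the second coordinate of agent $2d$. All other half-widths are large enough for the trajectory in Step 2.

The two initial conditions are indexed by $\sigma\in\{+1,-1\}$. Agent $0$ starts at $\varphi(0)$. Agent $i\ge1$ starts with second coordinate $\sigma\Omega\max\{i-d,0\}/d$ and all other coordinates zero. By (6), $p_0(t)$ does not depend on $\sigma$ for $t\le3R$.

This property and feasibility are all that we use about the controller. For a randomized controller with finite expected cost, the mean trajectory has both properties and costs no more. It thus suffices to treat deterministic controllers.

*Step 2: Upper bound on $J^\star$.* Define

$$
J_0=\sum_{t=0}^S\Big[\beta(t)^2+\frac{(1-t/S)^2}{S}\Big]\le w+3.
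$$

Let $T=\lceil d/\nu\rceil$. Step 5 will ensure $T\le S$. For $t\le S$, let agent $0$ follow $\varphi(\sigma t)$, and let the second coordinate of agent $i$ be

$$
\sigma\Omega\Big[\frac tS+\Big(1-\frac tS\Big)\frac i{2d}-\max\Big\{1-\frac tT,0\Big\}\frac{\min\{i,2d-i\}}{2d}\Big].
$$

This expression matches the initial data, agrees with $\varphi(\sigma t)$ at $i=0$, and is constant at $i=2d$. The other coordinates of agents $i\ge1$ stay at zero until time $S$. In the next step, these agents join agent $0$, and all agents then stop.

The first two coordinates contribute at most $J_0+T/S$ to the disagreement cost. Here the cross term vanishes because the increments of $\min\{i,2d-i\}$ sum to zero. The control effort in these coordinates is at most

$$
\frac1R+\frac{2(2d+1)\Omega^2}{\nu^2}\Big(\frac1S+\frac1{4T}\Big)\le\frac1R+\frac{15T}{S}.
$$

The last seven coordinates contribute $o(1)$ as $\zeta\to0$ with the other parameters fixed. Thus, for both signs,

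$$
J^\star\le J_0+1/R+16T/S+o(1). \tag{18}
$$

*Step 3: Excess cost of a feasible trajectory.* Fix, for every point of $\mathbb X_0$, one representation as a convex combination of the points $\varphi(s)$. We can then write $p_0(t)=\mathbb E\,\varphi(s_t)$, where $s_t$ is a random integer in $[-S,S]$. Its law does not depend on $\sigma$ for $t\le3R$. Put

$$
\tau_t=R+t,\qquad z_t=\frac{R+|s_t|}{\tau_t},\qquad g_t=t-\mathbb E|s_t|,
$$

$$
\pi_t=\mathbb E\,\mathbf 1_{-\sigma}(s_t),\qquad W_t=\mathbb E\big[|s_t|\mathbf 1_{-\sigma}(s_t)\big].
$$

The number $\pi_t$ is the weight on the wrong route. The input limit on the third coordinate gives $g_t\ge0$.

Let $\psi(z)=2z^{-1/2}+z-3$. This function is nonnegative, vanishes only at $z=1$, and satisfies

$$
1+z\le C\psi(z)\qquad\text{for } z>0,\ z\notin[4/5,8/7]. \tag{19}
$$

Since $\mathbb Ez_t=1-g_t/\tau_t$, we have

$$
D_t\triangleq2\,\mathbb Ez_t^{-1/2}-2=\mathbb E\psi(z_t)+g_t/\tau_t\ge0. \tag{20}
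$$

Up to time $S$, the first coordinate of agent $1$ and the second coordinate of agent $2d$ move by at most $\zeta S$. In $\Phi$, keep the first coordinate on the edge $\{0,1\}$, and apply the Cauchy–Schwarz inequality to the second coordinate along the path. Uniformly over feasible trajectories, this gives

$$
J\ge\sum_{t=0}^S\Big[\big(\mathbb E\beta(|s_t|)\big)^2+\frac{(1-\sigma\mathbb Es_t/S)^2}{S}\Big]-o(1). \tag{21}
$$

Write the sum in (21) as $J_0+\mathcal X$. We have

$$
\mathbb E\beta(|s_t|)=\beta(t)+\frac{D_t}{2\sqrt{\tau_t}},\qquad \sigma\mathbb Es_t=t-g_t-2W_t.
$$

So every $t\le S$ contributes a nonnegative amount to $\mathcal X$. When $\tau_t\le2^{w-1}R$, we have $\beta(t)\ge\tau_t^{-1/2}/4$ and $t\le S/2$. The contribution of such a $t$ is at least

$$
\frac{D_t}{4\tau_t}+\frac{2W_t}{S^2}. \tag{22}
$$

For $1\le j\le w-2$, let

$$
I_j=\big\{t\in\mathbb Z:\ \tfrac54\,2^jR\le\tau_t\le\tfrac74\,2^jR\big\}.
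$$

These sets are disjoint, $|I_j|\ge2^{j-1}R$, and (22) applies on each of them. For $j<w-2$, let $t_j$ be the first minimizer of $D_t$ on $I_j$. Let $t_{w-2}$ minimize (22) on $I_{w-2}$. Summing over the sets gives

$$
\mathcal X\ge\frac1{14}\sum_{j=1}^{w-2}D_{t_j}+\frac{W_{t_{w-2}}}{4S}. \tag{23}
$$

*Step 4: The cost of changing route.* Fix $1\le j\le w-3$ and take $l\equiv j-1\pmod3$. When $R+|s|$ lies in stage $j$ or $j+1$, the function $G_l(s)$ equals a constant $\gamma_j\ge2^{j-1}R$.

Let $t\in I_j\cup I_{j+1}$, so that $\tau_t\le7\gamma_j$. If $z_t\in[4/5,8/7]$, then $R+|s_t|$ lies in one of these two stages and $G_l(s_t)=\gamma_j$. Otherwise, $|G_l(s_t)/\gamma_j-1|\le1+7z_t$. By (19) and (20),

$$
\Big|\frac{\mathbb E[G_l(s_t)\mathbf 1_{-\sigma}(s_t)]}{\gamma_j}-\pi_t\Big|\le CD_t. \tag{24}
$$

For $t<t'$, the input limit on the coordinate $\zeta f_l^{-\sigma}$ gives $\mathbb Ef_l^{-\sigma}(s_{t'})-\mathbb Ef_l^{-\sigma}(s_t)\le t'-t$. Consequently,

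$$
\mathbb E[G_l(s_t)\mathbf 1_{-\sigma}(s_t)]-\mathbb E[G_l(s_{t'})\mathbf 1_{-\sigma}(s_{t'})]\le g_{t'}-g_t\le\tau_{t'}D_{t'}.
$$

Take $t=t_j$ and $t'=t_{j+1}$, divide by $\gamma_j$, and use (24). The result is

$$
\pi_{t_j}\le\pi_{t_{j+1}}+C(D_{t_j}+D_{t_{j+1}}). \tag{25}
$$

At $t=t_{w-2}$, the event $z_t\ge4/5$ implies $|s_t|\ge(2^{w-2}-1)R\ge S/8$. Hence $\pi_t\le8W_t/S+CD_t$ at this time. Summing (25) and applying (23), we obtain

$$
\pi_{t_1}\le C\mathcal X.
$$

All times in $I_1$ are smaller than $3R$. Thus $t_1$ and the law of $s_{t_1}$ are the same for both signs, and the two values of $\pi_{t_1}$ sum to one. For one sign, therefore, $\pi_{t_1}\ge1/2$ and $\mathcal X\ge\gamma$, where $\gamma\in(0,1]$ is an absolute constant.

*Step 5: Choice of parameters.* Fix $R\ge8/\gamma$. Since $T\le4Rk/\nu$, we can choose $w\ge4$ with $16T/S\le\gamma/8$ and $w\le C\log(2+k/\nu)$. Finally, choose $\zeta$ so that the $o(1)$ terms in (18) and (21) are each at most $\gamma/8$.

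For the sign found in Step 4, we then have $J-J^\star\ge\gamma/2$ and $0<J^\star\le w+4$. Hence

$$
\frac J{J^\star}\ge1+\frac{\gamma}{2(w+4)}\ge1+\frac{c}{\log(2+k/\nu)}.\qquad∎
$$

## Appendix D – Proof of Proposition 1

Let $d\ge\max\{8,k\}$. Consider a path of agents $0,\dots,d+2$, with all gains and weights equal to one. Agents $2,\dots,d+1$ are unconstrained and of first order. Agent $d+2$ is of first order and cannot move.

In the first coordinate, agent $1$ starts at $1$, agent $d+2$ starts at $\sigma\in\{0,1\}$, and all other agents start at $0$. Any further position coordinate starts at $0$.

For (a), take $n=1$, $\mathbb U_0=[-d^{-3},1]$, and $\mathbb U_1=-\mathbb U_0$.

For (b), take $n=2$, and let agents $0$ and $1$ be of second order, with initial velocities $(0,\zeta)$ and $(0,-\zeta)$. Give both the symmetric velocity and input sets

$$
\{v:|v_2|\le\zeta,\ |v_1-v_2/\zeta|\le1\},\qquad [-1,1]\times[-\zeta d^{-5},\zeta d^{-5}].
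$$

In either case, up to time $d^2$, the first coordinate of agent $0$ decreases by at most $d^{-3}$ per step. The first coordinate of agent $1$ increases by at most the same amount.

A centralized controller can wait one step and then move all first coordinates to $\sigma$ at constant speed in $\lceil\sqrt d\rceil$ steps. This costs at most $C\sqrt d$. In case (b), it afterwards brings the second coordinates to rest at zero, at a total additional cost that vanishes as $\zeta\to0$. Thus $J^\star\le C\sqrt d$ for small $\zeta$.

Under a $k$-round controller, agents $0$ and $1$ move identically in the two scenarios for $t\le d/k$. There are three possibilities during this time.

- Agent $0$ reaches $1/4$ or more. It then stays at or above $1/8$ throughout $[d,d^2]$. For $\sigma=0$, each of these steps costs at least $1/(64(d+2))$.
- Agent $1$ reaches $3/4$ or less. The same argument applies with $\sigma=1$.
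- Neither happens. Each step up to time $d/k$ then costs at least $1/4$.

In every case, $J\ge cd/k$ for one value of $\sigma$. The cost ratio is at least $c\sqrt d/k$, which exceeds $\Gamma$ for large $d$. ∎
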